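# An approximation dichotomy for metric multi-index transportation problems with piecewise linear decomposable costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the integer axial $k$-index transportation problem, the elements of $k$ sets are to be combined into clusters, each with one element from every set, so that given demands are met at minimum cost. We assume that the elements lie in a metric space and that the cost of a cluster is a function $f$ of its pairwise distances.

In this paper we determine which cost functions admit a bounded worst-case ratio, for every fixed $k$ and every fixed nonnegative $f$ that is continuous, positively homogeneous and piecewise linear with rational data. If the vanishing of $f$ depends only on which distances are zero, there is a polynomial-time algorithm with a constant ratio. Otherwise it is NP-hard to decide whether the optimum is zero. Every nondecreasing function in the class is of the first kind, including functions for which the hub heuristics and the linear programming relaxation give no finite ratio. The ratio depends on $k$ and $f$, and the degree of the polynomial depends on $k$.

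## 1. Introduction

Let $K=\{1,\dots,k\}$ and let $A_1,\dots,A_k$ be disjoint finite sets. Each $i\in A_r$ has a nonnegative integer demand $e_{ri}$, and all $k$ sets have the same total demand. A *cluster* is an element $a$ of $A=A_1\times\dots\times A_k$. We study the problem

$$
(kTP)\qquad \text{minimize } \sum_{a\in A}c_ax_a\quad\text{such that}\quad \sum_{a:\,a(r)=i}x_a=e_{ri}\ \ (r\in K,\ i\in A_r),\qquad x\in\mathbb Z_+^A .
$$

A rational metric $d$ is given on $A_1\cup\dots\cup A_k$. Throughout, a metric may put distinct points at distance zero. Let $\mathcal M_k$ be the cone of metrics on $K$, and let $d(a)\in\mathcal M_k$ list the distances within $a$. The costs are *decomposable*: $c_a=f(d(a))$. We call $f:\mathcal M_k\to\mathbb R_+$ *piecewise linear* if $\mathcal M_k$ is a finite union of rational polyhedral cones, on each of which $f$ is a rational linear form. Such an $f$ is continuous and positively homogeneous.

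Constant ratios for problems of this kind were obtained by Crama and Spieksma [6] for three indices, and by Bandelt, Crama and Spieksma [2] for sum, star, tour and tree costs. Queyranne and Spieksma [12] extended these results to arbitrary demands and gave an analysis of the *hub heuristics* that applies to an unspecified $f$. Their analysis requires $f$ to lie between two positive multiples of $\sum_r d_{hr}$, where $h$ is the hub. For piecewise linear $f$, this means that a cluster is free only if all its elements coincide. Many natural costs do not have this property. Examples are the diameter after removal of an outlier, the cost of serving the cluster from two centres, and the length of a shortest perfect matching. The complexity of the linear relaxation when $k$ is part of the input is a separate question; see [1].

The following example shows what can go wrong.

**Example 1.1.** Let $k=3$ and $f=\min\{d_{12},d_{13},d_{23}\}$, with unit demands. Take three locations holding elements with indices $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. Add one more element of each index, at mutual distance $1/2$. All other distances between locations are 1. The optimum is 0. However, each optimal two-index assignment matches the extra elements to each other, so every hub solution has positive cost.

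Now replace the three locations by two, each holding one element of every index. The integer optimum becomes positive. The linear relaxation has value 0, because it can use each of the six coincident pairs with weight $1/2$.

This particular $f$ can be handled by nonbipartite matching. Our purpose is to settle the question for all piecewise linear $f$. The answer is governed by the following condition.

**(Z)** If $f(d)=0$, and $d'\in\mathcal M_k$ is zero on every pair on which $d$ is zero, then $f(d')=0$.

**Theorem 1.2.** *Fix $k$ and a piecewise linear $f:\mathcal M_k\to\mathbb R_+$.*

(a) *If $f$ satisfies* (Z), *there are a constant $C_f$ and a deterministic polynomial-time algorithm that finds a solution of $(kTP)$ of cost at most $C_f\cdot OPT$. The demands may be given in binary.*

(b) *If $f$ violates* (Z), *it is NP-hard to decide whether $OPT=0$, even for unit demands. Hence no polynomial-time algorithm has a finite ratio unless P = NP.*

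The constants are large and we do not estimate them. Notice also that we require the triangle inequality on the union of the sets, whereas [12] uses it only inside clusters.

Part (a) rests on a constant ratio for a partition problem: split coloured points into blocks of small total diameter, with an *exactly prescribed number* of blocks for each set of colours (Theorem 4.3). The closest earlier results known to us constrain each part separately. They include the constrained forests of Goemans and Williamson [10], the two-colour fairlets of Chierichetti et al. [4], and the algorithm of Dai, Makarychev and Vakilian [7] for general colour profiles, which uses tree embeddings and has a logarithmic ratio. Our main new ingredient is Lemma 4.1. It shows that *every* solution of a suitable linear system distributes its reward over the space almost as a certain integer solution does.

Section 2 contains three rounding lemmas. The heuristics are described in Section 3 and analysed in Section 4. Part (b) is proved in Section 5, and Section 6 treats particular cost functions.

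## 2. Three rounding lemmas

Constants in $O(\cdot)$ depend only on $k$ and on data declared fixed. We write $\|\cdot\|$ for the $\ell_1$-norm, $w(U)=\sum_{v\in U}w(v)$, and $\langle\psi,\xi\rangle=\sum_v\psi(v)\xi(v)$. We use two facts about a fixed integer matrix $H$.

**Sensitivity** (Cook et al. [5]). If $x$ is a real solution of $Hx\le b$, and $Hz\le b'$ has an integer solution, then it has one with $\|z-x\|=O(1+\|b-b'\|)$. The term 1 may be dropped when $x,b,b'$ are integral.

**Test sets** (Graver [11]). There is a finite set $\mathcal T$ of nonzero integer vectors in $\ker H$ with the following property. For all $\lambda$ and $b$, if $z$ is feasible but not optimal for $\max\{\lambda z:Hz=b,\ z\ge0\text{ integer}\}$, then some $g\in\mathcal T$ has $z+g\ge0$ and $\lambda g>0$.

Let $V$ be a finite metric space. If $\xi(V)=0$, let $W(\xi)$ be the minimum cost of a flow with supplies $\xi$. By duality, $W(\xi)$ is the maximum of $\langle\psi,\xi\rangle$ over 1-Lipschitz functions $\psi$. For vector-valued $\xi$ we sum over the coordinates. For capacities $y\ge0$ on pairs of points, put $\operatorname{len}(y)=\sum_e d_ey_e$, and let $y(\delta U)$ be the capacity of the cut around $U$.

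**Lemma 2.1.** *Fix an integer matrix $H$ and let $\Sigma=\{Hn:n\ge0\text{ integer}\}$. Let $w$ assign an integer vector, given in unary, to each point of $V$, with $w(V)\in\Sigma$. In polynomial time one can find $\nu:V\to\Sigma$ with $\nu(V)=w(V)$ such that $W(w-\nu)=O(\operatorname{len}(y))$ for every $y$ satisfying*

$$\operatorname{dist}(w(U),\Sigma)\le y(\delta U)\qquad\text{for all }U\subseteq V. \tag{1}$$

**Proof.** We build a short graph whose components can be treated separately.

*A forest.* We use the growth procedure of [10]. Start without edges and with all $z_U=0$. Call a component $U$ *active* if $w(U)\notin\Sigma$. Raise $z_U$ at unit rate for all active components, until an edge $e$ between two components has $\sum_{U:e\in\delta U}z_U=d_e$. Add that edge, and repeat until no component is active. No edge is overpaid, so (1) gives

$$\sum_U z_U\operatorname{dist}(w(U),\Sigma)\le\operatorname{len}(y). \tag{2}$$

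Let $\mathcal P_i$ be the set of components just before the $i$-th edge is added. We prune for decreasing $i$. At stage $i$ we delete only edges between members of $\mathcal P_i$, and we preserve the property that $w(X)\in\Sigma$ for every component $X$.

Consider a current component $X$. Let $a$ be the sum of $w(U)$ over its active members $U\in\mathcal P_i$, and let $D$ be the sum of their distances to $\Sigma$. There are at most $D$ such members. Choose nonnegative integer vectors $n^0$ and $n^U$ with $\|a-Hn^0\|\le D$, and with $Hn^U=w(U)$ for each inactive member $U$. Put $n=n^0+\sum n^U$. By sensitivity, $w(X)=Hn'$ for an integer $n'\ge0$ with $\|n-n'\|=O(D)$. Hence some set $I$ of $O(D)$ inactive members satisfies $n^0+\sum_{U\in I}n^U\ge n-n'$. It follows that

$$a+\sum_{U\in I}w(U)=H\Big(n'-\sum_{U\notin I}n^U\Big)\in\Sigma .$$

Contract the members of $\mathcal P_i$, and retain only the subtree spanning $I$ and the active members. The property is preserved, since $\Sigma$ is closed under addition. The subtree has $O(D)$ leaves, so the active members have total degree $O(D)$. Later pruning can only lower these degrees. By (2), the final forest $F$ has length $\sum_Uz_U|F\cap\delta U|=O(\operatorname{len}(y))$.

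*Flows.* Subdivide the cone $\Phi=\{\varphi:\varphi H\ge0\}$ into a simplicial fan with integer rays $\ell_j$. The coordinates in this fan give $\varphi=\sum_j\alpha_j(\varphi)\ell_j$, where each $\alpha_j$ is nonnegative and Lipschitz on $\Phi$.

Put $b_j(v)=\ell_jw(v)$. By (1), $b_j(U)\ge-O(y(\delta U))$ for all $U$. By the max-flow min-cut theorem, the deficits of $b_j$ can be filled from its surpluses at cost $O(\operatorname{len}(y))$. Compute an integral minimum-cost flow $g_j$ that does so, and let $b_j'\ge0$ be the resulting vector. Add the supports of all $g_j$ to $F$. Since the flows are integral, the resulting graph has length $O(\operatorname{len}(y))$. Each of its components $X$ still has $w(X)\in\Sigma$.

*A fractional solution.* On each $X$, minimize $W(w-Hn)$ over real vectors $n(v)\ge0$ with $Hn(X)=w(X)$. By duality, the minimum equals $-\sum_{v\in X}\varphi(v)w(v)$ for some $\varphi:X\to\Phi$ with 1-Lipschitz coordinates. Moreover,

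$$-\sum_{v\in X}\varphi(v)w(v)\le\sum_j\sum_{v\in X}\alpha_j(\varphi(v))\,\big(b_j'(v)-b_j(v)\big).$$

The right side is at most a constant times the cost of the flows $g_j$ inside $X$. Thus the minima add up to $O(\operatorname{len}(y))$.

*Rounding.* By sensitivity, there is an integer $m\ge0$ with $Hm=w(X)$ and $\|m-n(X)\|=O(1)$. Order $X$ along a path at most twice as long as a spanning tree of $X$ in our graph. Round each proper prefix sum of $n$ down and cap it at $m$, coordinatewise, and replace the total by $m$. The results are the prefix sums of an integer $\tilde n\ge0$. The function $H(n-\tilde n)$ has total zero and bounded prefix sums. Its $W$-cost is therefore at most a constant times the length of the path. Take $\nu=H\tilde n$.

All integer programs used have a fixed number of variables, so the procedure is polynomial. □

From now on each point of $V$ has a *colour* in $K$. A *block* is a nonempty set of points with distinct colours, and its *type* is its set of colours. One point of every block is designated as its *anchor*. Let $\mathcal B$ be the set of nonempty subsets of $K$, and let $E$ be the colour–type incidence matrix. A *partition* $S$ of a set of points always means a partition into blocks. Its *census* $n(S)\in\mathbb Z_+^{\mathcal B}$ counts the blocks of each type, and its *cost* $c(S)$ is the sum of their diameters.

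A *fractional partition* gives the blocks $Q$ weights $x_Q\ge0$ with $\sum_{Q\ni v}x_Q=1$ for all $v$. Cost and census extend linearly. Let $\operatorname{cr}_x(U)$ be the weight of the blocks that meet both $U$ and its complement. By joining each anchor to the rest of its block we obtain capacities $y_x$ with

$$\operatorname{cr}_x(U)\le y_x(\delta U),\qquad \operatorname{len}(y_x)\le k\,c(x). \tag{3}$$

**Lemma 2.2.** *Fix $J$, and let $S_1,\dots,S_J$ be partitions of $V$. In polynomial time the blocks of $S_1$ can be collected into groups of $O(1)$ blocks such that the diameters of the groups add up to $O(\sum_jc(S_j))$ and, for each $j$, the groups can be repartitioned separately to give total census $n(S_j)$.*

**Proof.** Let $\Sigma$ consist of the nonnegative integer vectors $(n^1,\dots,n^J)$ with $En^1=\dots=En^J$. It is finitely generated by Gordan's lemma. Let $w(v)$ count, for each $j$, the blocks of $S_j$ of each type that are anchored at $v$.

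The colour counts of the blocks of $S_j$ anchored in $U$ differ from those of $U$ by $O(\operatorname{cr}_{S_j}(U))$. By sensitivity and (3), condition (1) holds for a constant multiple of $\sum_jy_{S_j}$. Apply Lemma 2.1 and send the blocks along an optimal integral plan from $w$ to $\nu$. Write each $\nu(v)$ as a sum of generators. Each generator receives $O(1)$ of the blocks of $S_1$ that arrive at $v$. These form a group, and the $j$-th part of the generator is the census of a partition of that group. The diameter of the group is at most twice the sum of the diameters and travelled distances of its blocks. □

Let $M$ be a constant that bounds both the number of blocks in a group for $J=2$ and the norms in the test set of $E$. A *move* replaces at most $M$ blocks by another partition of their union. Its *span* is the diameter of that union. A move raises the cost by at most $kM$ times its span.

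For the third lemma, let $L>0$ and define

$$\|\xi\|_L=\max\{\langle\psi,\xi\rangle:\ \psi\text{ is 1-Lipschitz},\ |\psi|\le L\}.$$

Equivalently, form a space $V^+$ by truncating distances at $2L$ and adding a point $\omega$ at distance $L$ from all others. Then $\|\xi\|_L$ is the value of $W$ in $V^+$ when $\omega$ absorbs the imbalance.

**Lemma 2.3.** *Let $\xi\ge0$ have mass $O(1)$ in every ball of radius $L/40$. In polynomial time one can find an integer $z$ such that $\|\xi-z\|_L=O(\|\xi-z^*\|_L)$ for every integer $z^*\ge0$.*

**Proof.** Put $\Delta=\|\xi-z^*\|_L$ and $\ell=L/80$. Let $r(u)$ be the least radius at which the closed ball around $u$ has mass at least $1/2$, capped at $\ell$. The function $r$ is 1-Lipschitz. If an optimal plan supplies a unit of $z^*$ at $a$ at cost $\kappa$, then $r(a)\le2\kappa$ by Markov's inequality. Hence $\langle r,\xi\rangle\le\langle r,z^*\rangle+\Delta\le3\Delta$.

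We filter as in facility location [13]. Discard the mass at points with $r(u)=\ell$, and scan the other points by nondecreasing $r$. Make $u$ a *centre* if its ball of radius $r(u)$ misses the balls of all earlier centres. Otherwise move its mass to a centre within distance $2r(u)$. The result $\xi'$ satisfies $\|\xi-\xi'\|_L=O(\Delta)$. Each centre has mass $O(1)$. The balls of the centres are disjoint and have $\xi$-mass at least $1/2$, so every ball of radius $\ell$ contains at most $N=O(1)$ centres.

Let $\psi$ be the distance to the set of centres, capped at $L$. Moving each unit of $z^*$ to its nearest centre, or to $\omega$ if that is nearer, costs $\langle\psi,z^*\rangle=\langle\psi,z^*-\xi'\rangle=O(\Delta)$. We may therefore search among nonnegative integer vectors supported on the centres.

Put $L'=\ell/(2N)$ and link centres at distance at most $2L'$. Each component has at most $N$ centres. For vectors supported on the centres, $\|\cdot\|_{L'}$ is additive over these components, and it is within a constant factor of $\|\cdot\|_L$. Minimize $\|\xi'-z\|_{L'}$ on each component. There are only $O(1)$ candidates, because a vector with more than twice the mass of $\xi'$ is worse than zero. □

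## 3. Single-Reward and Multiple-Reward heuristics

Fix $\lambda\in\mathbb Z^{\mathcal B}$. A block $Q$ of type $B$ has *reward* $\lambda(Q)=\lambda_B$. We put $\lambda(\emptyset)=0$ and $\lambda(x)=\lambda\cdot n(x)$. A move is *improving* if it raises the reward. Let $h(U)$ be the largest reward of a partition of $U$. It depends only on the vector $u$ of colour counts, so we also write $h(u)$. Adding or removing a point changes $h$ by $O(1)$.

The *Single-Reward* heuristic receives a budget $T>0$ and an integer $R$, given in unary. It looks for a partition with reward at least $R$ and cost $O(T)$.

Let $\varphi^1,\dots,\varphi^I$ be the vertices of $\{\varphi\in\mathbb R^k:\varphi E\ge\lambda\}$. After scaling $\lambda$ and $R$ we may assume that they are integral. The *slack* of type $B$ at $\varphi^j$ is

$$\gamma^j_B=\sum_{r\in B}\varphi^j_r-\lambda_B\ge0 .$$

Call $\Gamma\subseteq\mathcal B$ *tight* if all its types have slack zero at some common vertex $\varphi^{j(\Gamma)}$. If $\Gamma$ is not tight, complementary slackness shows that its incidence vector $1_\Gamma$ is not optimal for $\max\{\lambda n:En=E1_\Gamma,\ n\ge0\}$. Clearing denominators gives a constant $M_0$ with the following property: whenever $\Gamma$ is not tight, a family of $M_0$ blocks of each type in $\Gamma$ can be repartitioned with larger reward. Put $M_1=2^kM_0$.

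A *price field* $p$ assigns a probability vector $p(v)\in\mathbb R^I$ to each point. For a fractional partition $x$ and a point $v$ of colour $r$, define

$$
\sigma_p(v)=\sum_jp_j(v)\varphi^j_r,\qquad
\tau_x(v)=\sum_{Q}x_Q\lambda(Q),\qquad
\zeta_{p,x}(v)=\sum_{Q}x_Q\sum_jp_j(v)\gamma^j_{\operatorname{type}(Q)},
$$

where $Q$ runs over the blocks anchored at $v$. These functions record the price, the reward and the slack located at $v$. Moving the price of each point of a block to the anchor gives

$$
\|\sigma_p-\tau_x-\zeta_{p,x}\|_L=O\Big(c(x)+L\sum_Qx_Q\max_{u,v\in Q}\|p(u)-p(v)\|\Big). \tag{4}
$$

The heuristic performs the following steps for each $s=1,\dots,h(V)-R+1$, with $L=T/(kMs)$. The constant $C_1$ is chosen in the proof of Theorem 4.2.

**Step 1.** Find a fractional partition $x$ with $c(x)\le T$, with $R\le\lambda(x)\le R+s$, and with

$$\sum_Qx_Q\,\lambda(Q\cap U)\le h(U)\quad\text{for every union $U$ of at most $M_1$ balls.} \tag{5}$$

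**Step 2.** Find a price field $p$ and a splitting $\zeta_{p,x}=\zeta'+\zeta''$ into nonnegative parts that minimize $\zeta''(V)$, subject to two conditions: $\|p(u)-p(v)\|\le C_1d(u,v)/L$ for all $u,v$, and $\zeta'$ has mass at most $C_1$ in every ball of radius $L/40$.

**Step 3.** For $\theta\in[1/(2I),1/I]$, let $p^\theta(v)$ be the unit vector of the first $j$ with $p_j(v)\ge\theta$. Continue separately with each distinct field $p^\theta$. Apply Lemma 2.3 to $\xi=\min\{\zeta_{p^\theta,x},\,2I\zeta'\}$ to obtain $z$, and put $t=\sigma_{p^\theta}-z$. The vector $t$ is integral.

**Step 4.** Apply Lemma 2.1 in $V^+$ with

$$\Sigma=\{(u,a,b)\in\mathbb Z_+^k\times\mathbb Z\times\mathbb Z_+:\ h(u)+b\ge a\}.$$

This set is generated by $(0,1,1)$, $(0,-1,0)$ and the vectors $(1_B,\lambda_B,0)$. A point $v$ of colour $r$ has $w(v)=(1_{\{r\}},t(v),0)$, and $w(\omega)=(0,0,\|t\|+|V|\,\|\lambda\|)$. Send the points along an optimal integral plan for the first $k$ coordinates of $w$ and $\nu$. At each $v\in V$, partition the arriving points with maximum reward. Break into singletons every block with a point that travelled at least $L$. The points sent to $\omega$ also become singletons.

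**Step 5.** While the reward is below $R$, perform an improving move of least span.

A run is discarded if one of its steps cannot be carried out, and the cheapest remaining partition is returned. Steps 1 and 2 are linear programs of polynomial size. There are polynomially many fields $p^\theta$ and polynomially many possible moves, and each improving move raises the reward by at least 1. The heuristic is therefore polynomial.

The *Multiple-Reward* heuristic receives $T$ and a prescribed census $m$. The hyperplanes $\{\lambda:\lambda g=0\}$, for $g$ in the test set of $E$, divide $\mathbb R^{\mathcal B}$ into finitely many closed full-dimensional cones. Let $\Lambda$ be a fixed finite set of integer vectors that contains generators for each of these cones.

**Step A.** For each $\lambda\in\Lambda$, run the Single-Reward heuristic with $R=\lambda m$. Apply Lemma 2.2 to the resulting partitions.

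**Step B.** Find a basic solution of the linear system that chooses, for each group, a convex combination of its possible censuses, with grand total $m$. Partition each group according to a census of positive weight.

**Step C.** Try all ways of repartitioning at most $C_2$ blocks, and return the cheapest result with census $m$. The constant $C_2$ is chosen in the proof of Theorem 4.3.

## 4. Worst-case analysis

Fix $\lambda$, and suppose that some partition $S^*$ has $c(S^*)\le T$ and $\lambda(S^*)\ge R$. We analyse the run with

$$s=1-R+\max\{\lambda(S):c(S)\le2T\}. \tag{6}$$

Then $S^*$ is feasible in Step 1, and $T/L=O(s)$.

For the analysis only, apply improving moves of span at most $L$ to $S^*$ for as long as possible, and call the result $S^\circ$. Each move adds at most $T/s$ to the cost, so by (6) there are fewer than $s$ moves. Hence $c(S^\circ)\le2T$ and $R\le\lambda(S^\circ)<R+s$. The test set property gives the following.

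**(L)** Every family of blocks of $S^\circ$ whose union has diameter at most $L$ is a maximum-reward partition of that union.

We write $\tau^\circ$ and $\operatorname{cr}^\circ$ for $\tau_{S^\circ}$ and $\operatorname{cr}_{S^\circ}$.

**Lemma 4.1.** (i) *There is an $O(1/L)$-Lipschitz price field $p^\circ$ such that $\zeta_{p^\circ,S^\circ}=\zeta^1+\zeta^2$, where $\zeta^1\ge0$ has mass $O(1)$ in every ball of radius $L/20$, and $\zeta^2\ge0$ has total mass $O(T/L)$.*

(ii) *Every $x$ that is feasible in Step 1 satisfies $\|\tau_x-\tau^\circ\|_L=O(T)$.*

**Proof.** (i) Call a block of $S^\circ$ *short* if its diameter is at most $L/10$. All but $O(T/L)$ blocks are short. A short block is *crowded* if at least $M_0$ short blocks of its type have anchors within $L/10$ of its anchor. Otherwise it is *lonely*. Let $D$ be the set of anchors of lonely blocks. A ball of radius $L/20$ contains fewer than $M_0$ lonely anchors of each type, and thus fewer than $M_1$ points of $D$.

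For $0<\rho\le L/10$, let $\Gamma_\rho(v)$ be the set of types of crowded blocks anchored within $\rho$ of $v$. For each such type, $M_0$ blocks lie entirely within $3L/10$ of $v$. By (L) and the choice of $M_0$, the set $\Gamma_\rho(v)$ is tight.

Choose $\rho$ uniformly, and let $p_j^\circ(v)$ be the probability that $j(\Gamma_\rho(v))=j$. The sets $\Gamma_\rho(u)$ and $\Gamma_\rho(v)$ differ with probability at most $10\cdot2^kd(u,v)/L$, which gives the Lipschitz bound. Crowded blocks have slack zero under $p^\circ$. Let $\zeta^1$ be the slack of the lonely blocks, and $\zeta^2$ that of the blocks that are not short.

(ii) Let $\psi$ be 1-Lipschitz with $0\le\psi\le2L$. We first show that $\langle\psi,\tau_x-\tau^\circ\rangle\le O(T)$.

Put $\beta=80M_1$, and link points of $D$ at distance at most $4L/\beta$. Every component $Y$ has fewer than $M_1$ points, since otherwise $M_1$ of them would lie in a ball of radius $L/20$. In particular, $Y$ has diameter at most $L/20$. Define

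$$\psi_Y(u)=\max\Big\{0,\ \max_{v\in Y}\big(\psi(v)-\beta d(u,v)\big)\Big\},\qquad \psi'=\sum_Y\psi_Y .$$

The functions $\psi_Y$ have disjoint supports. Thus $\psi'=\max_Y\psi_Y$ is $\beta$-Lipschitz, satisfies $0\le\psi'\le\psi$, and equals $\psi$ on $D$.

For $\alpha>0$, the set $U=\{\psi_Y>\alpha\}$ is a union of fewer than $M_1$ balls and has diameter at most $L$. Therefore

$$\tau_x(U)\le h(U)+O(\operatorname{cr}_x(U))\le\tau^\circ(U)+O(\operatorname{cr}_x(U)+\operatorname{cr}^\circ(U)). \tag{7}$$

The first inequality follows from (5). The second follows from (L), applied to the blocks of $S^\circ$ inside $U$; these cover all but $O(\operatorname{cr}^\circ(U))$ points of $U$.

Integrate (7) over $\alpha$ and sum over $Y$. A block $Q$ meets the supports of at most $k$ functions $\psi_Y$. For each of them, the values of $\alpha$ for which $Q$ crosses $U$ have measure at most $\beta\operatorname{diam}Q$. Hence $\langle\psi',\tau_x-\tau^\circ\rangle\le O(T)$. For the rest of $\psi$ we have

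$$
\begin{aligned}
\langle\psi-\psi',\tau_x-\tau^\circ\rangle
&\le\langle\psi-\psi',\zeta_{p^\circ,S^\circ}-\zeta_{p^\circ,x}\rangle+O(T)\\
&\le\langle\psi-\psi',\zeta^1+\zeta^2\rangle+O(T)\\
&\le O(T).
\end{aligned}
$$

The first line uses (4) for both $x$ and $S^\circ$. The second holds because $\psi-\psi'$ and $\zeta_{p^\circ,x}$ are nonnegative. The third holds because $\psi-\psi'$ vanishes on $D$ and $\zeta^2(V)=O(T/L)$.

Finally, a test function for $\|\cdot\|_L$ takes values in $[0,2L]$ after we add $L$ to it. This changes its product with $\tau_x-\tau^\circ$ by $L|\lambda(x)-\lambda(S^\circ)|\le Ls\le T$. □

**Theorem 4.2.** *If some partition has reward at least $R$ and cost at most $T$, then the Single-Reward heuristic returns a partition with reward at least $R$ and cost $O(T)$.*

**Proof.** By Lemma 4.1 and (4), $\|\zeta_{p^\circ,x}-\zeta^1\|_L=O(T)$. In an optimal plan, let $\zeta'$ be the part of $\zeta_{p^\circ,x}$ that is carried to $\zeta^1$ over a distance of at most $L/40$. It has bounded mass in every ball of radius $L/40$, and the remaining part has mass $O(T/L)$. So, for a sufficiently large constant $C_1$, the optimum in Step 2 is $O(T/L)$.

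Now let $p,\zeta',\zeta''$ be the solution found in Step 2, and choose $\theta$ uniformly. Then $p^\theta(u)\ne p^\theta(v)$ with probability $O(d(u,v)/L)$. Hence, for some $\theta$, the right side of (4) with the field $p^\theta$ is $O(T)$ for both $x$ and $S^\circ$. Fix this $\theta$, and put $z^*=\zeta_{p^\theta,S^\circ}$. This is a nonnegative integer vector. By (4) and Lemma 4.1(ii), $\|\zeta_{p^\theta,x}-z^*\|_L=O(T)$.

Since $p^\theta\le2Ip$, the function $\zeta_{p^\theta,x}-\xi$ has mass at most $2I\zeta''(V)=O(T/L)$. Thus $\|\xi-z^*\|_L=O(T)$, and Lemma 2.3 gives $\|z-z^*\|_L=O(T)$. Another use of (4) yields

$$\|t-\tau^\circ\|_L=O(T). \tag{8}$$

Consider Step 4. If $\omega\in U$, then $w(U)\in\Sigma$. If $U\subseteq V$, restricting $S^\circ$ to $U$ shows that $h(U)\ge\tau^\circ(U)-O(\operatorname{cr}^\circ(U))$, and so

$$\operatorname{dist}(w(U),\Sigma)\le\max\{0,t(U)-h(U)\}\le|t(U)-\tau^\circ(U)|+O(\operatorname{cr}^\circ(U)).$$

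Thus (1) holds for the sum of an optimal flow in (8) and a multiple of $y_{S^\circ}$. Lemma 2.1 gives $W(w-\nu)=O(T)$.

Write $\nu(v)=(u_v,a_v,b_v)$. Every unit moved to or from $\omega$ costs $L$, so

$$\sum_{v\in V}h(u_v)\ge\sum_{v\in V}(a_v-b_v)\ge t(V)-O(T/L)\ge R-O(s),$$

where the last inequality uses (8). Only $O(T/L)$ points travel $L$ or more, and each of them changes the reward by $O(1)$. The diameter of a surviving block is at most the total distance travelled by its points. Step 4 therefore produces a partition with cost $O(T)$ and reward at least $R-O(s)$.

Consider a partition $S$ in Step 5 with $\lambda(S)\le R-1$. By (6), some $S'$ has $c(S')\le2T$ and $\lambda(S')\ge\lambda(S)+s$. Apply Lemma 2.2 to $S$ and $S'$. Each group gains $O(1)$ when it is repartitioned, so $\Omega(s)$ groups give improving moves. One of these has span $O((c(S)+T)/s)$. Each iteration thus multiplies $c(S)+T$ by at most $1+O(1/s)$. There are $O(s)$ iterations, so the final cost is $O(T)$. □

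**Theorem 4.3.** *Fix $k$. Given a $k$-coloured finite metric space and a feasible census $m$, one can find in polynomial time a partition with census exactly $m$ whose cost is within a constant factor of the minimum for that census.*

**Proof.** Let $S^*$ be optimal, and run the Multiple-Reward heuristic with a positive $T\ge c(S^*)$. Write $h_\lambda$ for the function $h$ belonging to $\lambda$. By Theorem 4.2 and Lemma 2.2, the groups $G$ of Step A have total diameter $O(T)$, and

$$\sum_Gh_\lambda(G)\ge\lambda m\qquad\text{for all }\lambda\in\Lambda. \tag{9}$$

The function $\lambda\mapsto h_\lambda(G)$ is linear on each of the cones that define $\Lambda$ (cf. [14]). Indeed, take a census that is optimal for an interior vector $\lambda^0$ of the cone. If a test vector $g$ improved it for some $\lambda$ in the cone, then $\lambda g>0$ would imply $\lambda^0g>0$, a contradiction.

Hence (9) holds for all real $\lambda$. By separation, $m$ belongs to the sum, over the groups, of the convex hulls of their censuses. The system in Step B is thus feasible. A basic solution is fractional on at most $|\mathcal B|$ groups, so Step B gives a partition $S$ with $c(S)=O(T)$ and $\|n(S)-m\|=O(1)$.

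Apply Lemma 2.2 to $S$ and $S^*$. Repartitioning a group changes the census by a vector $g$ from a fixed finite set. Let $b_g$ be the number of groups with change $g$. The system

$$\sum_gu_g\,g=m-n(S),\qquad0\le u\le b,$$

has the integer solution $b$, and $u=0$ violates it by $O(1)$. By sensitivity it has an integer solution with $\|u\|=O(1)$. Repartitioning these few groups gives census $m$ at cost $O(T)$. For a sufficiently large constant $C_2$, this partition is examined in Step C.

The output thus costs at most $CT$ for a constant $C\ge1$. Let $\varepsilon$ be the least positive distance; if there is none, the problem is trivial. Try $T=2^i\varepsilon/(2C)$ for $i=0,1,\dots$, until $T$ exceeds $|V|\operatorname{diam}V$. If $c(S^*)>0$, one of these values lies in $[c(S^*),2c(S^*)]$. If $c(S^*)=0$, the first run has cost below $\varepsilon$, and hence zero. □

**Proof of Theorem 1.2(a).** For a set partition $\pi$ of $K$, let $F_\pi$ be the cone of metrics that vanish within every class of $\pi$. Call $\pi$ a *pattern* if $f$ vanishes on $F_\pi$. By (Z), the zero set of $f$ is the union of the cones $F_\pi$ over all patterns. The piecewise linear function

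$$\bar f(d)=\min_{\pi\text{ a pattern}}\ \sum_{B\in\pi}\ \max_{r,r'\in B}d_{rr'}$$

has the same zero set. Subdivide $\mathcal M_k$ into finitely many cones on which both functions are linear. On every extreme ray they are both zero or both positive. Hence they are within constant factors of each other, and we may assume that $f=\bar f$.

Let $V$ contain $e_{ri}$ copies of each $i\in A_r$, with colour $r$. Let $n^\pi$ be the census with one block for each class of $\pi$. Splitting each cluster of a solution along its best pattern gives a partition of the same cost, with a census of the form $\sum_\pi t_\pi n^\pi$ for nonnegative integers $t_\pi$. Conversely, the blocks of a partition with such a census can be assembled into clusters at no greater cost. If the total demand is polynomial, we enumerate $t$ and apply Theorem 4.3.

For arbitrary demands, put $N=\sum_r|A_r|$ and compute a basic optimal solution $x$ of the linear relaxation of $(kTP)$. It has at most $N$ positive entries. Let $S$ consist of the blocks of $\lfloor x_a\rfloor$ copies of each cluster $a$, together with singletons for the at most $kN$ remaining points. Then $c(S)\le OPT$. Let $t^0$ count the patterns of these clusters.

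For the analysis, apply Lemma 2.2 to $S$ and the partition of an optimal solution, and define $b_g$ as in the preceding proof. The system

$$n(S)+\sum_gu_g\,g=\sum_\pi t_\pi n^\pi,\qquad0\le u\le b,\qquad t\ge0,$$

has an integer solution, and $(0,t^0)$ violates it by $O(N)$. By sensitivity it has one with $\|u\|+\|t-t^0\|=O(N)$. Repartition $u_g$ groups of each kind $g$. Give up the $O(N)$ clusters whose blocks are affected, and $O(N)$ more, so that at most $t_\pi$ clusters of each pattern $\pi$ are kept. The other blocks can then be assembled into clusters.

It follows that, for a constant $C$, some solution of cost $O(OPT)$ contains $\max\{0,\lfloor x_a\rfloor-CN\}$ copies of every $a$. The algorithm fixes these copies. The remaining instance has total demand $O(N^2)$ and is solved as above. □

## 5. Cost functions without a finite ratio

We use two NP-complete problems [9]. In *3-dimensional matching*, three sets of size $n$ must be partitioned into triples taken from a given list. In *numerical 3-dimensional matching*, which is strongly NP-complete, the elements have integer sizes $w(i)$ with total $nB$, and each triple must have size $B$.

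**Proof of Theorem 1.2(b).** The *coincidence partition* of a metric puts two indices in the same class when their distance is zero. Since (Z) fails, some zero of $f$ has a coincidence partition $\pi$ such that $f$ does not vanish on $F_\pi$. Choose such a $\pi$ with the largest number $q$ of classes. No zero of $f$ has a strictly finer coincidence partition $\pi'$, for then $f$ would vanish on $F_{\pi'}\supseteq F_\pi$.

Identify $F_\pi$ with $\mathcal M_q$, and let $Z$ be the zero set of $f$ in it. Then $Z\ne\mathcal M_q$ is a finite union of rational polyhedral cones, and it contains a metric with all distances positive.

It suffices to construct hard $q$-index instances in which elements of different sets have positive distance. Indeed, give each index of $K$ a copy of the set belonging to its class. The coincidence partition of any cluster then refines $\pi$. For a cluster of cost zero it must equal $\pi$. So the two instances have optimum zero simultaneously.

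Take a finite arrangement of rational linear hyperplanes, including the coordinate hyperplanes, such that $Z$ and $\mathcal M_q$ are unions of its relatively open cells. We distinguish two cases.

*Case 1: $Z$ contains a full-dimensional cell.* Since $Z$ is closed, some full-dimensional cell of $\mathcal M_q$ lies outside $Z$. Following a generic segment between the two cells, we find a rational point $d^0$ in the interior of $\mathcal M_q$ near which $Z$ is a half-space $\{\alpha d\le0\}$, with $\alpha d^0=0$. As $d^0>0$, the vector $\alpha$ has at least two nonzero entries. Hence there are three indices, say $r=1,2,3$, each lying in a pair $P_r$ with $\alpha_{P_r}\ne0$.

Let $A_1,A_2,A_3$ be an instance of numerical 3-dimensional matching, and let every other $A_r$ have $n$ elements. Start with distance $d^0_{rr'}$ between $A_r$ and $A_{r'}$, and distance $\min d^0$ within each set. For $r\le3$ and $i\in A_r$, add $\varepsilon(w(i)-B/3)/\alpha_{P_r}$ to the distances from $i$ to the set of the other index of $P_r$. For a small $\varepsilon>0$ of polynomial encoding length, this is a metric and every $d(a)$ is close to $d^0$. A cluster then has cost zero exactly when its first three elements have total size at most $B$. Since all sizes add up to $nB$, we have $OPT=0$ exactly for the yes-instances.

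*Case 2: $Z$ contains no full-dimensional cell.* Among the cells of $Z$ on which all distances are positive, take one of largest dimension, and let $Y$ be its linear span. Near every point of this cell, $Z$ coincides with $Y$.

For a set $F$ of pairs, let $d|_F$ be obtained from $d$ by setting the other entries to zero. Call $F$ a *separator* if $d|_F\in Y$ for all $d\in Y$. By avoiding finitely many proper subspaces of $Y$, we can choose a rational $d^0$ in the cell such that $d^0|_F\in Y$ only for separators $F$. Scale it so that $\min d^0=1$.

The separators form a Boolean algebra. If all its atoms were single pairs, $Y$ would contain every unit vector, which is impossible. So some atom $F_0$ has at least two pairs, and these involve three indices, say $1,2,3$. Put $D=2+\max d^0$.

*The hypergraph.* Fix a $q$-regular bipartite graph $G$ of girth greater than $2D+2$ (take the bipartite double cover of a graph from [8]). Colour its edges properly with $1,\dots,q$, and fix a vertex $o$. Given an instance of 3-dimensional matching, extend its triples to $q$-tuples by using copies of the third ground set.

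For each tuple take a copy of $G$. The edges of colour $r$ become elements of $A_r$, and the edge of colour $r$ at $o$ is identified with the $r$-th entry of the tuple. Each vertex other than $o$ gives a *hyperedge*, consisting of its $q$ edges. All sets $A_r$ have the same size. The hypergraph has no cycle of at most $2D+1$ hyperedges, because a cycle that passes through several copies yields a cycle through $o$ in one of them.

A 3-dimensional matching gives a partition of all elements into hyperedges. For a chosen tuple, use the side of $G$ opposite to $o$. For every other tuple, use the side of $o$, without $o$ itself.

Conversely, suppose that some hyperedges cover each element of $A_1\cup A_2\cup A_3$ exactly once. Let $G_0$ be the component of $o$ in the subgraph with colours $1,2,3$. It is cubic, and each of its edges lies on a two-coloured cycle. It therefore has no bridge and no cut vertex, so $G_0-o$ is connected. In each copy, every edge of $G_0-o$ has exactly one chosen end, so the chosen vertices of $G_0-o$ form one side. Hence the copy covers all or none of the first three entries of its tuple. This gives a 3-dimensional matching.

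*The metric.* Call two elements *adjacent* if they share a hyperedge. A step between adjacent elements of $A_r$ and $A_{r'}$ has length $d^0_{rr'}$. Let $\rho$ be the shortest-path metric, truncated at $D$.

By the girth condition, a walk of at most $2D$ steps between distinct elements of a hyperedge $e$ has a step inside $e$. It follows that $\rho$ agrees with $d^0$ on $e$. It also follows that

$$\rho(u,v)+\rho(v,u')\ge\rho(u,u')+2\qquad(u,u'\in e,\ v\notin e). \tag{10}$$

This is clear if a term on the left equals $D$. Otherwise, shortest paths from $v$ to $u$ and to $u'$ first meet $e$ in the same element, and (10) follows.

Put $\eta=1/D$. For distinct elements, let $\rho'=\rho$ on adjacent pairs and $\rho'=(1-\eta)\rho+\eta/2$ on the other pairs. Then $\rho'\ge(1-\eta)\rho+\eta/2$ on all pairs of distinct elements. For distinct $u,v,u'$ that do not lie in one hyperedge, we obtain

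$$\rho'(u,v)+\rho'(v,u')\ge\rho'(u,u')+\eta/2. \tag{11}$$

If $u$ and $u'$ are nonadjacent, this follows from the triangle inequality for $\rho$. If they are adjacent, it follows from (10).

Give each hyperedge and each nonadjacent pair its own parameter $\theta$ from the sequence $\kappa^{-1},\kappa^{-2},\dots$, where $\kappa$ is a large constant integer. Define $\delta$ by multiplying $\rho'$ by $1+\theta$ on each hyperedge and adding $\theta$ on each nonadjacent pair. By (11), $\delta$ is a metric. Finally put

$$d(u,v)=d^0_{rr'}+\varepsilon\,\delta(u,v)\qquad(u\in A_r,\ v\in A_{r'}),$$

with $d^0_{rr}=0$ and a small constant $\varepsilon>0$. This is a metric of polynomial encoding length. Every $d(a)$ is close to $d^0$, so $a$ has cost zero exactly when $\delta(a)\in Y$. In particular, every hyperedge has cost zero.

Now let $a$ be any cluster of cost zero. Substitute $\delta(a)$ into one of a fixed set of rational equations defining $Y$. The result has the form $b_0+\sum_ib_i\kappa^{-i}=0$, with coefficients from a finite set that depends neither on the instance nor on $\kappa$. For large $\kappa$, all coefficients must vanish.

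Consequently, for each parameter, the set $F$ of pairs of $a$ that carry it satisfies $d^0|_F\in Y$, and is a separator. These sets partition the pairs, so one of them contains the atom $F_0$. Since $F_0$ has at least two pairs, the corresponding parameter belongs to a hyperedge. That hyperedge contains $a(1)$, $a(2)$ and $a(3)$.

A solution of cost zero therefore yields hyperedges that cover each element of $A_1\cup A_2\cup A_3$ exactly once. Thus $OPT=0$ if and only if there is a 3-dimensional matching. □

## 6. Some particular cost functions

**Corollary 6.1.** *For fixed $k$, problem $(kTP)$ has a polynomial-time algorithm with a constant ratio for every fixed nondecreasing piecewise linear $f$.*

**Proof.** If $d'$ is zero wherever $d$ is, then $d'\le td$ for some $t>0$. Hence $f(d')\le tf(d)$, and (Z) holds. □

The corollary covers every expression built from the distances by minima, maxima and nonnegative rational combinations. Besides the sum, star, tour, tree, diameter and path costs of [2, 12], it includes:

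(i) *trimmed costs*: any of these six costs, evaluated on the best subset of the cluster of a given size;

(ii) *order costs*: the $j$-th smallest distance, or the sum of the $j$ smallest distances;

(iii) *multi-centre costs*: the optimal $j$-median or $j$-centre value of the cluster;

(iv) *subgraph costs*: the length of a shortest perfect matching, or of a shortest spanning forest with $j$ trees.

Theorem 4.3 also applies when only some of the elements are to be used.

**Corollary 6.2.** *Fix $k$ and one of the six costs of [12]. Given sets $A_1,\dots,A_k$ in a metric space and an integer $m\le\min_r|A_r|$, one can find in polynomial time exactly $m$ disjoint clusters whose total cost is within a constant factor of the minimum.*

**Proof.** Each of these costs is within a constant factor of the diameter. Apply Theorem 4.3 with $m$ blocks of type $K$ and singletons for the other elements. □

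On the other side of the dichotomy, for $k\ge3$, are the range $\max d_{rr'}-\min d_{rr'}$, the imbalance $|d_{12}-d_{13}|$ and the detour $d_{12}+d_{23}-d_{13}$. Each of these vanishes at a metric with all distances positive, but not identically. By Theorem 1.2(b), none has a finite ratio unless P = NP.

Finally, piecewise linearity cannot be omitted from Corollary 6.1. The function $f=(d_{12}d_{34}d_{56})^{1/3}$ is continuous, homogeneous and nondecreasing, and it encodes the product costs of Burkard, Rudolf and Woeginger [3]. Let $A_1,A_3,A_5$ be an instance of numerical 3-dimensional matching with sizes in unary. Place $A_2,A_4,A_6$ at the origin of a line, and place each element of size $w$ at $n^{6w}$. A yes-instance has a solution of cost $n^{2B+1}$, whereas in a no-instance every solution contains a cluster of cost at least $n^{2B+2}$. This function therefore has no constant ratio unless P = NP.
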